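# Functional Bipartite Ranking: the Exact Cost of Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much ranking accuracy can be lost when a random curve is replaced by $N$ of its wavelet coefficients. For a Lipschitz posterior probability and curves of smoothness $r$, Clémençon and Depecker bounded the loss $\Delta_N$ of optimal AUC by $cN^{-r}$. Under the same hypotheses, we show that $(2^{jr}\Delta_{2^j})_j$ belongs to $\ell^2$ for linear filtering and to $\ell^{1/(1+r)}$ for nonlinear filtering, and that these conditions characterize the rates that can occur. The proof rests on an identity valid for every distribution: the best concave bound on the AUC loss in terms of residual variance has Dirichlet energy equal to the variance of the normalized optimal rank. We also characterize the rates at which AUC can be learnt at a fixed distribution, using a rule with no tuning parameter.

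## I. Introduction

*Bipartite ranking* aims at ordering observations so that those with a positive label tend to come first. When the observations are curves, they are usually *filtered* first, that is, reduced to finitely many coefficients. Clémençon and Depecker [1, Proposition 3] proved that keeping $N$ wavelet coefficients lowers the optimal area under the ROC curve (AUC) by at most $cN^{-r}$.

Their argument bounds the AUC loss by the error made on the posterior probability, as in [2], [3]. Square-root bounds of this type hold for all strongly proper losses [4], and faster rates are known under low-noise conditions, see [5], [6]. Recently, Xu and Tan [7] found the sharp range of AUC values compatible with given bins and a given amount of hidden quadratic information. They fix the coarse distribution, whereas in filtering the full distribution is fixed and the coarsening varies. For classification at a fixed distribution, the excess risk is known to be negligible compared with the root mean square regression error [8, Theorem 6.5]. As regards learning from curves, logarithmic rates have been obtained for regression and classification under entropy conditions [9], [10], and for Lipschitz maps under product measures [11], [12].

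Our purpose is to replace the bound of [1] by a necessary and sufficient condition, without any noise assumption. The main tool, an energy identity, may be seen as a sharp quantitative counterpart of [8, Theorem 6.5] for ranking. Its proof uses the projection onto the convex hull of ranks, employed in [13] to make sorting differentiable. The identity resembles the Parseval formulas known for one-homogeneous functionals [14]. The notion of lower rate at a fixed distribution follows [15], and the use of the Borsuk–Ulam theorem against continuous filters follows [16].

Section II sets out the notation. Section III contains the identity, the distortion rates and their converse. Local filtering and learning are treated in Section IV. Proofs are given in the Appendix.

## II. Background

### A. Probabilistic Setup

Let $X$ be a random element of $\mathcal L_2=\mathcal L_2([0,1])$ with law $\mu$, and let $Y\in\{-1,+1\}$ be its label. Set
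$$\eta(x)=\mathbb P\{Y=+1\mid X=x\},\qquad p=\mathbb P\{Y=+1\}\in(0,1),\qquad \bar p=p(1-p).$$
Let $X'$ be an independent copy of $X$. Inside expectations, $f$ and $f'$ stand for $f(X)$ and $f(X')$. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$.

By McShane's theorem and truncation, a $[0,1]$-valued Lipschitz function on a subset of $\mathcal L_2$ extends to the whole space with the same constant and values in $[0,1]$. We use this without further mention.

### B. Ranking after Filtering

The AUC of a scoring function $s$ is the probability that a positive instance outscores an independent negative one, ties counting one half. Conditioning on $(X,X')$ and symmetrizing gives
$$\bar p\,\big(\mathrm{AUC}(s)-\tfrac12\big)=\tfrac14\,\mathbb E[(\eta-\eta')\operatorname{sgn}(s-s')].\tag{1}$$
The maximum is $\mathrm{AUC}^*=\mathrm{AUC}(\eta)$.

A *filter* is any measurable map $\pi$ on $\mathcal L_2$. Put $\eta_\pi=\mathbb E[\eta\mid\pi(X)]$, and let $v(\pi)=\|\eta-\eta_\pi\|_\mu^2$ be the *residual variance*. When $s$ is a function of $\pi$, one may replace $\eta$ by $\eta_\pi$ in (1). The best such score is therefore $\eta_\pi$, and the *loss* $\Delta(\pi)=\mathrm{AUC}^*-\mathrm{AUC}(\eta_\pi)$ satisfies
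$$\bar p\,\Delta(\pi)=G(\eta)-G(\eta_\pi),\qquad G(f)=\tfrac14\,\mathbb E|f-f'|.\tag{2}$$

### C. Functional Setting

Let $(e_k)_{k\ge1}$ be an orthonormal basis and $\beta_k$ the coefficients of $X$. We write $\Delta_N$ for the loss of the filter $(\beta_1,\dots,\beta_N)$. It is nonincreasing in $N$. Two wavelet settings, with $r>0$, are considered in [1].

- **(A) Linear filtering.** The wavelets are listed by increasing resolution, and $\mathbb E\beta_k^2=O(k^{-(2r+1)})$. This is the decay provided by the smoothness assumption of [1, Theorem 1].
- **(B) Nonlinear filtering.** They are listed by decreasing second moment, ties being broken in a fixed order, and $\sum_k(\mathbb E\beta_k^2)^{1/(2r+1)}<\infty$. This is the assumption of [1, Theorem 2].

More generally, a *profile* is a positive summable sequence $\lambda=(\lambda_k)$, with tails $T_N=\sum_{k>N}\lambda_k$. For fixed $p$ and $L>0$, let $\mathcal P(\lambda)$ be the set of laws such that $\mathbb P\{Y=+1\}=p$, $\eta$ is $L$-Lipschitz, and $\mathbb E\beta_k^2\le\lambda_k$ for all $k$.

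A profile is *regular* if it is nonincreasing and, for some $a\ge b>1$, one has $2^{-a}\le\lambda_{2k}/\lambda_k\le2^{-b}$ for all $k$. Summing over dyadic blocks then gives $T_N\asymp N\lambda_N\asymp T_{2N}$.

## III. The Cost of Filtering

### A. An Energy Identity

Call $\Psi:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous, concave and nondecreasing, with $\Psi(0)=0$. Its *energy* is $\mathcal E(\Psi)=\int_0^\infty\Psi'(v)^2\,dv$.

**Theorem 1 (Energy identity).** *For every law of $(X,Y)$, there is a smallest modulus $\Phi$ such that*
$$\bar p\,\Delta(\pi)\le\Phi(v(\pi))\quad\text{for every filter }\pi.$$
*It satisfies*
$$\mathcal E(\Phi)=\frac1{12}\Big(1-\sum_u\mathbb P\{\eta(X)=u\}^3\Big),\tag{3}$$
*where the sum runs over the atoms of $\eta(X)$. If $\eta(X)$ has a density bounded by $B$, then $\Phi(v)\le Bv$.*

By the Cauchy–Schwarz inequality, $\Phi(v)^2\le v\int_0^v\Phi'^2$. Hence
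$$\Phi(v)\le\sqrt{v/12},\qquad \Phi(v)=o(\sqrt v)\quad\text{as }v\to0.\tag{4}$$
For a constant filter, the first bound is the classical inequality between Gini's mean difference and the standard deviation, also used in [7]. Identity (3) says more: all scales $v$ share a single budget of at most $1/12$.

### B. Distortion Rates

A filter has *distortion at most $\varepsilon$* if $\mathbb E\|X-\widehat X\|^2\le\varepsilon$ for some function $\widehat X$ of $\pi(X)$. The filters in the next result need not be linear or nested, so path-dependent thresholding is covered.

**Theorem 2 (Distortion rates).** *Let $\eta$ be $L$-Lipschitz and $\varepsilon_0\ge\varepsilon_1\ge\dots>0$. If $\pi_N$ has distortion at most $\varepsilon_N$ for each $N$, then*
$$\bar p\,\Delta(\pi_N)\le\Phi(L^2\varepsilon_N)\le L\sqrt{\varepsilon_N/12}$$
*and*
$$\sum_{N\ge1}\Delta(\pi_N)^2\Big(\frac1{\varepsilon_N}-\frac1{\varepsilon_{N-1}}\Big)\le\frac{L^2}{3\bar p^{\,2}}.\tag{5}$$

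For comparison, the proof in [1] gives $\bar p\,\Delta(\pi_N)\le L\sqrt{\varepsilon_N}$.

On $\mathcal P(\lambda)$, Theorem 2 places all the points $(L^2T_N,\bar p\Delta_N)$ below one modulus of energy at most $1/12$. This description is exact, constant included.

**Theorem 3 (Converse).** *Let $\lambda$ be any profile and $0<\mathcal E_0<1/12$. There is $N_0$ with the following property. For every modulus $\Psi$ with $\mathcal E(\Psi)\le\mathcal E_0$, some law in $\mathcal P(\lambda)$, with $X$ centered and $\mathbb E\beta_k^2=\lambda_k$ for all $k$, satisfies*
$$\bar p\,\Delta_N\ge\Psi(L^2T_N)\quad\text{for all }N\ge N_0.$$

From now on, $(d_N)$ is a nonnegative nonincreasing sequence. We say that it *occurs* in a class of laws if some law in the class has $\Delta_N\ge d_N$ for all large $N$.

**Corollary 4 (The possible rates).**

*(i) For any profile, $(d_N)$ occurs in $\mathcal P(\lambda)$ if and only if*
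$$\sum_{N\ge1}d_N^2\Big(\frac1{T_N}-\frac1{T_{N-1}}\Big)<\infty.\tag{6}$$

*(ii) It occurs among the laws with Lipschitz $\eta$ that satisfy (A) if and only if*
$$\sum_j\big(2^{jr}d_{2^j}\big)^2<\infty.$$

*(iii) It occurs among the laws with Lipschitz $\eta$ that satisfy (B) if and only if*
$$\sum_j\big(2^{jr}d_{2^j}\big)^{1/(1+r)}<\infty.$$

Taking $d_N=\Delta_N$ strengthens both assertions of [1, Proposition 3], which state only that the terms of these series are bounded. For example, the rate $N^{-r}(\log N)^{-\gamma}$ occurs under (A) exactly when $\gamma>1/2$, and under (B) exactly when $\gamma>1+r$. No distribution has loss of order $N^{-r}$, although the exponent $r$ cannot be increased.

**Remark 1 (Bounded densities).** If $\eta(X)$ has a density bounded by $B$, Theorems 1 and 2 give $\bar p\Delta_N\le BL^2T_N$. The rate in both settings of [1] is then $O(N^{-2r})$.

### C. Other Filters

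At a given dimension, no continuous filter has a better worst-case constant than the coordinate filter.

**Proposition 5 (Continuous filters).** *Let $\lambda$ be a nonincreasing profile with $T_{N+1}\sim T_N$. As $N\to\infty$,*
$$\inf_\pi\ \sup_{\mathcal P(\lambda)}\ \bar p\,\Delta(\pi)\sim L\sqrt{T_N/12},$$
*where the infimum is over all continuous maps $\pi:\mathcal L_2\to\mathbb R^N$.*

## IV. Local Filtering and Learning

### A. Local Adaptive Filtering

A *local filter of size $N$* reads $N$ coefficients in turn, each index being a measurable function of the values already read. It may be designed with full knowledge of the law of $(X,Y)$. A Functional TreeRank score [1] of depth $D$, with $N_1$ coefficients per node, is a function of a local filter of size $DN_1$.

Such filters can help on particular distributions, but they leave the set of possible rates unchanged.

**Theorem 6 (Local filters).** *Let $\lambda$ be regular and let $(d_N)$ satisfy (6). There is a law in $\mathcal P(\lambda)$ such that, for all large $N$, every local filter $\pi$ of size $N$ has $\Delta(\pi)\ge d_N$.*

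### B. Learning Rates

A *learning rule* maps an i.i.d. sample $(X_i,Y_i)_{i\le n}$, for each $n$, to a scoring function $\widehat s_n$. It may be randomized. Its risk is $R_n=\mathrm{AUC}^*-\mathbb E[\mathrm{AUC}(\widehat s_n)]$. For $n\ge4$, consider the following partitioning rule, which uses neither $L$, nor $\lambda$, nor the basis.

**The Voronoi Ranking Algorithm**

1. (*Partition.*) Set $m=\lceil\sqrt n\,\rceil$. Assign each curve to the nearest of $X_1,\dots,X_m$, breaking ties by index.
2. (*Output.*) Score each cell by the proportion of positive labels among the remaining observations that fall in it, or by $0$ if there are none.

**Theorem 7 (Learning rates).** *Let $\lambda$ be regular and $\ell_n=\lceil\log_2n\rceil$.*

*(i) There is $C=C(\lambda,L)$ such that, for every law in $\mathcal P(\lambda)$, the Voronoi rule satisfies*
$$\bar p\,R_n\le\Phi(CT_{\ell_n})+Cn^{-1/4}.$$

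*(ii) Condition (6) holds if and only if, for every learning rule, some law in $\mathcal P(\lambda)$ has $R_n\ge d_{\ell_n}$ for all large $n$.*

*(iii) The minimax risk over $\mathcal P(\lambda)$ is of order $\sqrt{T_{\ell_n}}$, and the Voronoi rule attains this order.*

For $\lambda_k=k^{-(2r+1)}$, the minimax rate is thus $(\log n)^{-r}$, yet the Voronoi rule is faster at every fixed law. The rate $(\log n)^{-r}(\log\log n)^{-\gamma}$ can be forced on every rule exactly when $\gamma>1/2$.

**Remark 2 (On model selection).** Some regular profiles satisfy (B). Hence (B) and the Lipschitz condition alone allow no polynomial learning rate. The rate $\sqrt{\log n/n}$ discussed in [1, Section III-E], like the oracle inequality of [1, Proposition 4], requires in addition that the scoring classes used there approximate the optimal filtered score.

## V. Conclusion

The AUC lost by filtering is governed by a concave function of energy at most $1/12$, and any modulus of smaller energy can be matched by a Lipschitz model with prescribed variances. For regular profiles, the single series test (6) then describes the possible rates for global filtering, local filtering and learning. The constants for global filtering are sharp. We have not optimized those of Section IV.

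## Appendix A. Proof of Theorem 1

Let $K\subset L^2(\mu)$ be the set of functions $V(x)=\frac12\mathbb E\,\kappa(x,X')$, where the kernel $\kappa$ is measurable, antisymmetric and bounded by $1$ in absolute value. The set $K$ is convex and contains $0$. It is weakly compact, being a bounded linear image of a weakly compact subset of $L^2(\mu\otimes\mu)$.

Since $\langle f,V\rangle=\frac14\mathbb E[(f-f')\kappa(X,X')]$, we have
$$G(f)=\max_{V\in K}\langle f,V\rangle.\tag{7}$$
Moreover, $V$ attains the maximum if and only if $\kappa=\operatorname{sgn}(f-f')$ almost surely on $\{f\ne f'\}$.

Let $\Pi$ be the metric projection onto $K$, which is $1$-Lipschitz. Replacing $\kappa$ by $\mathbb E[\kappa\mid\pi(X),\pi(X')]$ shows that $K$ is stable under conditioning on any filter $\pi$. Consequently, if $f$ is a function of $\pi$, so is $\Pi f$: its conditional expectation lies in $K$ and is at least as close to $f$.

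For $t\ge0$, define
$$V_t=\Pi(t\eta),\qquad H(t)=G(\eta)-\langle\eta,V_t\rangle\ge0.$$

**Step 1: an upper bound.** The function $\eta-\eta_\pi$ is orthogonal to $\Pi(t\eta_\pi)$. By (2) and (7),
$$\begin{aligned}\bar p\,\Delta(\pi)&\le G(\eta)-\langle\eta_\pi,V_t\rangle\\&=H(t)+\langle\eta-\eta_\pi,\ \Pi(t\eta)-\Pi(t\eta_\pi)\rangle\\&\le H(t)+t\,v(\pi).\end{aligned}\tag{8}$$

**Step 2: equality.** For $t=0$, a constant filter gives equality in (8). For $t>0$, take as filter the function $q=t\eta-V_t$.

The variational inequality for $\Pi$ says that $V_t$ maximizes $\langle q,\cdot\rangle$ on $K$. Its kernel thus equals $\operatorname{sgn}(q-q')$ on $\{q\ne q'\}$. For almost every $x$, it follows that
$$\mathbb P\{q(X')<q(x)\}-\tfrac12\le V_t(x)\le\mathbb P\{q(X')\le q(x)\}-\tfrac12.$$
The same bounds hold for $\mathbb E[V_t\mid q]$, which is therefore a nondecreasing function of $q$. So $t\eta_q=q+\mathbb E[V_t\mid q]$ is a strictly increasing function of $q$, and the equality case of (7) yields $\langle\eta_q,V_t\rangle=G(\eta_q)$. Also,
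$$\langle\eta-\eta_q,V_t\rangle=\langle\eta-\eta_q,t\eta-q\rangle=t\,v(q).$$
Both inequalities in (8) are then equalities. Hence
$$H(t)=\max_\pi\{\bar p\,\Delta(\pi)-t\,v(\pi)\}.\tag{9}$$

**Step 3: the integral of $H$.** Let $U\in K$ have kernel $\operatorname{sgn}(\eta-\eta')$. This is the centered mid-rank of $\eta$. Its law is obtained from the uniform law on $[-\frac12,\frac12]$ by collapsing an interval of length $w$ to its midpoint, for each atom of $\eta(X)$ of mass $w$. Each collapse removes $w^3/12$ from the variance, so $\|U\|_\mu^2$ is the right-hand side of (3).

The function
$$M(t)=\max_{V\in K}\{t\langle\eta,V\rangle-\tfrac12\|V\|_\mu^2\}=\tfrac12\|t\eta\|_\mu^2-\tfrac12\operatorname{dist}(t\eta,K)^2$$
vanishes at $0$ and has derivative $\langle\eta,V_t\rangle$. The maximum is attained at $V_t$. Comparing with $V=U$, we get
$$\int_0^tH=tG(\eta)-M(t)=tH(t)+\tfrac12\|V_t\|_\mu^2\le\tfrac12\|U\|_\mu^2.\tag{10}$$
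In particular, $H(t)\to0$ as $t\to\infty$.

Any weak limit point $V$ of $V_t$ therefore maximizes $\langle\eta,\cdot\rangle$ on $K$. Its kernel agrees with that of $U$ on $\{\eta\ne\eta'\}$, so $V-U$ is orthogonal to every function of $\eta$, including $U$. Thus $\|V\|_\mu\ge\|U\|_\mu$. By (10) and weak lower semicontinuity of the norm,
$$\int_0^\infty H=\tfrac12\|U\|_\mu^2.$$

**Step 4: duality.** Set $\Phi(v)=\inf_{t\ge0}\{H(t)+tv\}$. This is a modulus, because $H\ge0$ and $H(t)\to0$. By (8), it bounds the loss of every filter. Every modulus is the infimum of its affine majorants of nonnegative slope, so (9) shows that $\Phi$ is the smallest such bound.

Equation (9) and the definition of $\Phi$ also give
$$H(t)=\sup_{v\ge0}\{\Phi(v)-tv\}=\int_0^\infty(\Phi'(v)-t)_+\,dv.$$
Integrating over $t$ yields $\int_0^\infty H=\frac12\mathcal E(\Phi)$, which proves (3).

Finally, suppose that the distribution function $F$ of $\eta(X)$ is $B$-Lipschitz. Then $U=F(\eta)-\frac12$, and
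$$\bar p\,\Delta(\pi)\le\langle\eta-\eta_\pi,U\rangle=\langle\eta-\eta_\pi,F(\eta)-F(\eta_\pi)\rangle\le B\,v(\pi).$$
Minimality gives $\Phi(v)\le Bv$. ∎

## Appendix B. Proof of Theorem 2

Conditional expectation minimizes the quadratic error, so
$$v(\pi_N)\le\mathbb E\big(\eta(X)-\eta(\widehat X)\big)^2\le L^2\varepsilon_N.$$
Theorem 1 and (4) give the first assertion.

For the second, bound $\Phi$ from below by $\Phi(L^2\varepsilon_N)$ on $[L^2\varepsilon_N,L^2\varepsilon_{N-1}]$ and apply Hardy's inequality:
$$\frac1{L^2}\sum_{N\ge1}\Phi(L^2\varepsilon_N)^2\Big(\frac1{\varepsilon_N}-\frac1{\varepsilon_{N-1}}\Big)\le\int_0^\infty\frac{\Phi(v)^2}{v^2}\,dv\le4\,\mathcal E(\Phi)\le\frac13.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Blocks.** Put $v_N=L^2T_N$ and fix $\rho>1$ with $\rho^3\mathcal E_0<1/12$. Starting from an integer $N_0\ge1$ to be chosen, define
$$N_{i+1}=\max\{N:v_N\ge v_{N_i+1}/\rho\},\qquad\tau_i=v_{N_i},\qquad A_i=\tau_i-\tau_{i+1}>0.$$
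Then $\tau_{i+2}\le\tau_i/\rho$, and $v_N\le\rho\tau_{i+1}$ whenever $N_i<N\le N_{i+1}$.

By this geometric decay, there is $\theta>1$, depending only on $\rho$, such that for every $l$
$$\sum_{i\ge l}\theta^{2(i-l)}A_i=\tau_l+(\theta^2-1)\sum_{i>l}\theta^{2(i-l-1)}\tau_i\le\rho\,\tau_l.\tag{11}$$

**Slopes.** Let $t_i=\rho(\Psi(\tau_i)-\Psi(\tau_{i+1}))/A_i$ and $t_{-1}=0$. The $t_i$ are nondecreasing by concavity, and $\sum_it_i^2A_i\le\rho^2\mathcal E_0$ by Cauchy–Schwarz. With $p_0=\min(p,1-p)$, define $\sigma_i>0$ by
$$\sigma_i^2=c\Big(p_0^{-2}\theta^{2i}+\sum_{l=0}^i\theta^{2(i-l)}(t_l^2-t_{l-1}^2)\Big).$$
From (11) and $\sum_l\tau_l(t_l^2-t_{l-1}^2)=\sum_it_i^2A_i$, we obtain
$$\sum_i\sigma_i^2A_i\le c\,(\rho p_0^{-2}\tau_0+\rho^3\mathcal E_0).$$
Choose $N_0$, independently of $\Psi$, so large that
$$\rho p_0^{-2}\tau_0+\rho^3\mathcal E_0\le\tfrac1{12},\qquad L(1-\theta^{-1})\sqrt{\lambda_1/(3\tau_0)}\ge2.\tag{12}$$
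We may then take $c\ge1$ such that $\sum_i\sigma_i^2A_i=1/12$. Note that $\sigma_i\ge\max(t_i,1/p_0)$ and $\sigma_{i+1}\ge\theta\sigma_i$.

**The law.** Let $W$ be uniform on $[-\frac12,\frac12]$. Choose $\frac12=u_0>u_1>\cdots\to0$ such that
$$\mathbb E[W^2;\,u_{i+1}<|W|\le u_i]=\sigma_i^2A_i.$$
Let $I$ be the index with $u_{I+1}<|W|\le u_I$. Set $\xi=W/\sigma_I$ and $m_i=u_i/\sigma_i$. Then $\xi$ is an increasing function of $W$, and
$$\mathbb E[\xi^2;I=i]=A_i,\qquad|\xi|\le m_I\le p_0,\qquad m_{i+1}\le m_i/\theta,\qquad\mathbb E\,m_I^2\le3\tau_0.$$
The last bound follows from $(u_i-u_{i+1})u_i^2\le u_i^3-u_{i+1}^3$.

Using independent fair signs, also independent of $W$, define $X$ by
$$\beta_1=\pm\, m_I\sqrt{\lambda_1/\mathbb E m_I^2},\qquad\beta_k=\pm\sqrt{\lambda_k}\quad(2\le k\le N_0),$$
$$\beta_k=\xi\sqrt{\lambda_k/A_i}\ \mathbb I\{I=i\}\quad(N_i<k\le N_{i+1}).$$
Thus $X$ is centered and $\mathbb E\beta_k^2=\lambda_k$. Set $\eta(X)=p+\xi$, which lies in $[0,1]$ and has mean $p$.

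This defines an $L$-Lipschitz function. Two realizations with the same index $i$ are at distance at least $|\xi-\xi'|/L$, because the $\lambda_k$ in block $i$ sum to $A_i/L^2$. If the indices are $i<i'$, then $|\xi-\xi'|\le2m_i$, while the first coefficients differ by at least $2m_i/L$ by (12).

**The loss.** The first $N_i$ coefficients reveal $I$. They reveal $\xi$ if $I<i$, and otherwise depend only on $I$ and the signs. By symmetry, the filtered posterior is $p+\xi\,\mathbb I\{I<i\}$, which is nondecreasing in $W$.

For any nondecreasing function $f$ of $W$, one has $G(f)=\mathbb E[fW]$. Therefore
$$\bar p\,\Delta_{N_i}=\mathbb E[\xi W;I\ge i]=\sum_{l\ge i}\sigma_lA_l\ge\rho\,\Psi(\tau_i)\ge\Psi(\rho\tau_i).$$
This covers $N=N_0$. For $N_i<N\le N_{i+1}$, it gives $\bar p\Delta_N\ge\bar p\Delta_{N_{i+1}}\ge\Psi(v_N)$. ∎

## Appendix D. Proof of Corollary 4

(i) Necessity follows from (5) with $\varepsilon_N=T_N$.

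Conversely, put $v_N=L^2T_N$. Let $f=\bar p\,d_N$ on $[v_N,v_{N-1})$ for $N\ge1$, and $f=\bar p\,d_1$ on $[v_0,\infty)$. Then $f$ is nondecreasing, and (6) implies that $f(v)/v$ is square integrable. Define
$$\Psi(0)=0,\qquad\Psi'(v)=\int_v^\infty f(u)u^{-2}\,du.$$
By the dual form of Hardy's inequality, $\Psi$ is a modulus of finite energy. Moreover, $\Psi(v)\ge v\Psi'(v)\ge f(v)$. For small $\delta>0$, the modulus $\Psi(\min(v,\delta))$ has energy below $1/12$. Theorem 3 applied to it gives a law as required, with second moments exactly $\lambda_k$.

(ii) For a regular profile, $1/T_N-1/T_{N-1}\asymp1/(NT_N)$. Since $(d_N)$ is nonincreasing, (6) is then equivalent to
$$\sum_jd_{2^j}^2/T_{2^j}<\infty.\tag{13}$$
Apply this to $\lambda_k=Ck^{-(2r+1)}$.

(iii) For a nonzero nonnegative sequence $x\in\ell^\gamma$, with $\gamma>0$, let $x_j^*=\sup_i2^{-r|i-j|/2}x_i$. This sequence is positive, dominates $x$ and belongs to $\ell^\gamma$. Its successive ratios lie in $[2^{-r/2},2^{r/2}]$.

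To any positive sequence $y$ with such ratios, associate the regular profile
$$\lambda^y_k=2^{-(2r+1)j}y_j^2\qquad(2^j\le k<2^{j+1}).$$
It satisfies (B) if and only if $y\in\ell^{2/(2r+1)}$. With $z_j=2^{jr}d_{2^j}$, condition (13) for $\lambda^y$ reads $z/y\in\ell^2$.

Suppose that $(d_N)$ occurs for a law satisfying (B), the case $X=0$ being trivial. By Cauchy condensation, $x_j=2^{j(r+1/2)}(\mathbb E\beta_{2^j}^2)^{1/2}$ belongs to $\ell^{2/(2r+1)}$. The law lies in $\mathcal P(\lambda^y)$ for $y=x^*$, so $z/y\in\ell^2$. Hölder's inequality gives $z\in\ell^{1/(1+r)}$.

Conversely, let $z\in\ell^{1/(1+r)}$ be nonzero and take $y=(z^*)^{(2r+1)/(2r+2)}$. Then
$$y_j^{2/(2r+1)}=(z_j^*/y_j)^2=(z_j^*)^{1/(1+r)}$$
is summable. So $\lambda^y$ satisfies (B), and (i) applies. ∎

## Appendix E. Proof of Proposition 5

The coordinate filter gives the upper bound, by Theorem 2.

For the lower bound, fix an integer $S\ge2$ and a continuous $\pi$. Choose $D\ge N+2$ so that
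$$h^2:=\sum_{k=N+2}^D\lambda_k\ge(1-1/S)\,T_{N+1}.$$
Let $\Sigma$ be the union of the $N$-dimensional faces of the box $\{\sum_{k=2}^Dx_ke_k:|x_k|\le\sqrt{\lambda_k}\}$. At any point of $\Sigma$, all but at most $N$ coordinates are extremal, so its norm is at least $h$.

The symmetric set $\Sigma$ is $(N-1)$-connected, being the $N$-skeleton of a contractible complex. Hence there is a continuous odd map from the $N$-sphere into $\Sigma$ [17, Section 5.3].

For $1\le i\le S$, put $c_i=\sqrt3\,(i-\frac12)/S$ and $y_i=4ih\,e_1$. The Borsuk–Ulam theorem provides $z_i\in\Sigma$ such that
$$\pi(y_i+c_iz_i)=\pi(y_i-c_iz_i).$$
Let $X$ be uniform on these $2S$ points, and set $\eta(y_i\pm c_iz_i)=p\pm Lc_ih$.

This function is $L$-Lipschitz, since $\|z_i\|\ge h$ and $2\sqrt3<4$. The mean of the $c_i^2$ is at most $1$, and $h^2\le T_N\to0$. The law therefore belongs to $\mathcal P(\lambda)$ for all large $N$, uniformly in $\pi$.

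By construction, $\eta_\pi=p$. Since $\eta(X)$ is uniform on $2S$ points with spacing $\sqrt3Lh/S$,
$$\bar p\,\Delta(\pi)=G(\eta)=\frac{Lh}{\sqrt{12}}\Big(1-\frac1{4S^2}\Big).$$
Let $N\to\infty$, then $S\to\infty$. ∎

## Appendix F. Proofs of Theorems 6 and 7

### A family of laws

For $j\ge5$, let $B_j=\{2^j+1,\dots,2^{j+1}\}$, $M_j=2^{2^{j-3}}$ and $\varepsilon_j=2^j\lambda_{2^{j+1}}\asymp T_{2^j}$.

The Varshamov–Gilbert lemma [18, Lemma 2.9] gives $M_j$ words in $\{-1,+1\}^{B_j}$ at mutual Hamming distance at least $2^j/8$. Multiplied by $2^{-j/2}$, they form a set $C_j$ of unit vectors in $\operatorname{span}\{e_k:k\in B_j\}$, at mutual distance at least $1/\sqrt2$.

Assume (6), and put
$$w_j=\max\Big\{\sqrt{\varepsilon_j},\ \frac{144\,d_{2^{j-5}}^2}{L^2\varepsilon_j}\Big\},\qquad\gamma_j=\sqrt{\varepsilon_j/w_j}.$$
By (13) and regularity, $\sum_jw_j<\infty$. Also $\gamma_j\to0$. Choose $j_0$ such that $\sum_{j\ge j_0}w_j\le\frac12$ and $L\gamma_j/3\le\min(p,1-p)$ for $j\ge j_0$.

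Let $\mu$ spread mass $w_j$ uniformly on $\gamma_jC_j$ for each $j\ge j_0$, and put the remaining mass at $0$. Then $\mathbb E\beta_k^2\le\lambda_k$ for all $k$.

Split each $C_j$ into pairs. Give the two points of each pair opposite signs $\omega_z$, using one independent fair coin per pair. Set
$$\eta(0)=p,\qquad\eta(\gamma_jz)=p+\omega_zL\gamma_j/3.$$
This function has mean $p$. It is $L$-Lipschitz, because $2/3\le1/\sqrt2$ and distinct blocks are orthogonal. Every $\omega$ thus defines a law in $\mathcal P(\lambda)$, with the same marginal $\mu$.

For a scoring function $s$, define
$$c_j(s)=\frac1{M_j}\sum_{z\in C_j}\omega_z\operatorname{sgn}\big(s(\gamma_jz)-s(0)\big).$$
By (1), $4\bar p\,(\mathrm{AUC}^*-\mathrm{AUC}(s))$ is the expectation of the nonnegative variable $|\eta-\eta'|-(\eta-\eta')\operatorname{sgn}(s-s')$. Keeping only the event that one of $X,X'$ is $0$ and the other lies in $\gamma_jC_j$, we get
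$$\bar p\,\big(\mathrm{AUC}^*-\mathrm{AUC}(s)\big)\ge\frac L{12}\sqrt{w_j\varepsilon_j}\,\big(1-c_j(s)\big).\tag{14}$$
Since $\bar p\le\frac14$, it follows that
$$c_j(s)\le\tfrac12\quad\Longrightarrow\quad\mathrm{AUC}^*-\mathrm{AUC}(s)\ge2\,d_{2^{j-5}}.\tag{15}$$
For fixed $s$, the quantity $c_j(s)$ is an average of $M_j/2$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives
$$\mathbb P_\omega\{c_j(s)>\tfrac12\}\le e^{-M_j/16}.\tag{16}$$

Below, $j(N)$ is the integer $j$ with $2^{j-5}<N\le2^{j-4}$. It satisfies $2^N\le\sqrt{M_j}$ and $d_{2^{j-5}}\ge d_N$.

### Proof of Theorem 6

Let $s$ be a function of a local filter of size at most $2^{j-4}$. On $\gamma_jC_j$, the coefficients outside $B_j$ vanish and the others take two values. So $\operatorname{sgn}(s-s(0))$ is computed there by a binary tree of depth $2^{j-4}$, with inner nodes labeled in $B_j$ and leaves labeled in $\{-1,0,1\}$.

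There are at most $(3\cdot2^j)^{\sqrt{M_j}}$ such trees. By (16), a union bound and the Borel–Cantelli lemma, almost every $\omega$ has the following property: for all large $j$, all these scores satisfy $c_j(s)\le\frac12$. Conclude by (15) with $j=j(N)$. ∎

### Proof of Theorem 7(i)

Condition on $X_1,\dots,X_m$, and let $\pi$ be the index of the Voronoi cell. If $\widehat s_n$ ties a pair or orders it differently from $\eta_\pi$, then
$$|\eta_\pi-\eta_\pi'|\le|\widehat s_n-\eta_\pi|+|\widehat s_n'-\eta_\pi'|.$$
By (1), this yields $\bar p\,(\mathrm{AUC}(\eta_\pi)-\mathrm{AUC}(\widehat s_n))\le\|\widehat s_n-\eta_\pi\|_\mu$.

A cell of mass $w>0$ receives a binomial number $Z$ of the remaining observations. Its mean square error is at most $\mathbb E[1/(Z+1)]\le1/((n-m)w)$. Summing over cells, and then using Theorem 1 and Jensen's inequality,
$$\bar p\,R_n\le\Phi\big(\mathbb E\,v(\pi)\big)+\sqrt{m/(n-m)}.$$
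Furthermore,
$$\mathbb E\,v(\pi)\le\mathbb E\min\Big\{1,\ L^2\min_{i\le m}\|X-X_i\|^2\Big\}.\tag{17}$$
It remains to bound (17) by $CT_{\ell_n}$.

For $k\ge1$ and a curve $x$ with coefficients $x_i$, set
$$Q(x)=\sum_{i\le k}\frac{\lambda_k}{\lambda_i}x_i^2+\sum_{i>k}x_i^2.$$
Then $\mathbb E\,Q(X)\le k\lambda_k+T_k=O(T_k)$.

We partition $\{Q\le1\}$ into classes. Let $h^2$ be the smallest number $4^lT_k$, with $l\ge0$ an integer, that is at least $Q(x)$. For $i\le k$, let $n_i$ be $\sqrt k\,x_i/h$ rounded toward zero. The class of $x$ is $(l,n_1,\dots,n_k)$. Any curve in the class of $x$ is at squared distance at most $8h^2\le8T_k+32Q(x)$ from $x$.

By regularity, $l$ takes $O(1+\log k)$ values, and $\lambda_i/\lambda_k\le(2k/i)^a$ for $i\le k$. Since $\sum_{i\le k}(\lambda_k/\lambda_i)n_i^2\le k$, the number of vectors $(n_i)$ is at most
$$e^k\prod_{i\le k}\sum_{u\in\mathbb Z}e^{-u^2\lambda_k/\lambda_i}\le e^k\prod_{i\le k}3(2k/i)^{a/2}\le\big(3e(2e)^{a/2}\big)^k.$$
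There are therefore at most $e^{C_1k}$ classes, for some $C_1=C_1(\lambda)$.

As $w(1-w)^m\le1/m$ for $w\in[0,1]$, the probability that $X$ falls in a class containing none of $X_1,\dots,X_m$ is at most $e^{C_1k}/m$. Thus (17) is at most
$$\mathbb P\{Q(X)>1\}+L^2\big(8T_k+32\,\mathbb EQ(X)\big)+e^{C_1k}/m.$$
For large $n$, take $k=\lfloor\log n/(4C_1)\rfloor$. By Markov's inequality and regularity, the bound is $O(T_k+n^{-1/4})=O(T_{\ell_n})$. Enlarging $C$ covers the remaining values of $n$. ∎

### Proof of Theorem 7(ii) and (iii)

Assume (6). Fix a learning rule and set $j=j(\ell_n)$, so that $M_j\ge n^2$. The law of the training curves and of the rule's randomization does not depend on $\omega$. Given these, the rule has at most $2^n$ possible outputs, one for each vector of labels.

Let $b_n(\omega)$ be the probability that one of these outputs has $c_j>\frac12$. By (16),
$$\mathbb E_\omega\,b_n(\omega)\le2^ne^{-n^2/16}.$$
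This is summable, so $b_n(\omega)\to0$ for almost every $\omega$. For any such $\omega$, (15) gives $R_n\ge2(1-b_n(\omega))\,d_{\ell_n}\ge d_{\ell_n}$ for all large $n$.

Conversely, suppose that the Voronoi rule has $R_n\ge d_{\ell_n}$ for all large $n$ under some law in $\mathcal P(\lambda)$. Assertion (i) with $n=2^N$ gives, for large $N$,
$$\bar p\,d_N\le\Phi(CT_N)+C2^{-N/4}.$$
The first term satisfies (6) by the computation in Appendix B. So does the second, because $1/T_N$ grows at most polynomially. This proves (ii).

The upper bound in (iii) follows from (i) and (4). For the lower bound, take $n$ large and use the construction above with the single block $j=j(\ell_n)$ and $w_j=\frac12$. Some $\omega$ has $b_n(\omega)\le\frac12$. For this $\omega$, (14) bounds $R_n$ from below by a constant multiple of $\sqrt{\varepsilon_j}\asymp\sqrt{T_{\ell_n}}$. ∎
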